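# A shorter convergence proof for the VA recursion, with the sharp constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on VA-learning (Tang et al., 2023) says that a coupled recursion for a value function and an advantage function converges geometrically. We prove this from a single observation: moving one term across the equality sign turns the advantage update into the Bellman recursion. The argument takes a few lines and covers policy evaluation and control together, from any initialization. The constant in the published statement cannot be proved in general, because it fails on a two-state example. We replace it with the sharp constant, which is at most twice as large, and determine exactly the policies for which the published one is valid.

## 1 Introduction

Algorithms that store values and advantages separately go back to Baird (1993). VA-learning, due to Tang, Munos, Rowland and Valko (2023), trains both from a common bootstrapped target. Its main guarantee concerns an exact version of the update, the *VA recursion*, and states that both estimates converge at the rate of value iteration.

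The published proof introduces a transformed Q-function, finds its dynamics by an expansion and cancellation, and then translates back to the two estimates. *Can the convergence be read off the updates themselves?* It can, if the current advantage estimate is paired with the *previous* value estimate. The paper makes two points.

**A proof from one identity.** Each value estimate is the average of this staggered sum. That fact alone gives both the Bellman recursion and the passage to the error bounds (Section 3).

**The correct constant.** The theorem is false as printed. Its limits and rates are right, and we prove them with no added assumption. Its constant must give more weight to the initial advantage error, and we find the least weight that suffices (Section 4).

## 2 Background

Fix a Markov decision process (MDP) with finite state and action sets $\mathcal X$ and $\mathcal A$, mean reward $r$, transition kernel $P$ and discount $\gamma\in[0,1)$. Throughout, $\|\cdot\|$ is the supremum norm and $\gamma^0=1$. We regard a function of the state as a function on $\mathcal X\times\mathcal A$ that ignores the action. For a policy $\nu$, write $\nu Q(x)=\sum_a\nu(a|x)Q(x,a)$. Then $\|\nu Q\|\le\|Q\|$, and $\nu V=V$ for every function $V$ of the state.

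With $PV(x,a)=\sum_{x'}P(x'|x,a)V(x')$, the Bellman operators for a target policy $\pi$ and for control are
$$
\mathcal T^\pi Q=r+\gamma P\pi Q,\qquad \mathcal T^\star Q=r+\gamma P\max_aQ(\cdot,a).
$$
Averages and maxima are nonexpansive, so both operators are $\gamma$-contractions. Their fixed points are $Q^\pi$ and $Q^\star$ (Puterman, 1994). We let $(\mathcal T,\bar Q)$ stand for either $(\mathcal T^\pi,Q^\pi)$ or $(\mathcal T^\star,Q^\star)$.

Given a behavior policy $\mu$ and any $V_0\in\mathbb R^{\mathcal X}$ and $A_0\in\mathbb R^{\mathcal X\times\mathcal A}$, set $Q_t=V_t+A_t$ and iterate
$$
\begin{aligned}
V_{t+1}&=\mu\mathcal T(Q_t-\mu A_t),\\
A_{t+1}&=\mathcal T(Q_t-\mu A_t)-V_t.
\end{aligned}
\tag{VA recursion}
$$
The limits will be $\bar V=\mu\bar Q$ and $\bar A=\bar Q-\bar V$. Note that $\mu\bar A=0$. We seek a constant $C$ such that
$$
\begin{aligned}
\|V_t-\bar V\|&\le\gamma^tC&&(t\ge0),\\
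\|A_t-\bar A\|&\le\gamma^{t-1}(1+\gamma)C&&(t\ge1).
\end{aligned}
\tag{1}
$$
Adding the two bounds gives $\|Q_t-\bar Q\|=\mathcal O(\gamma^t)$. For $k\ge0$, define the weighted initial error
$$
C_k=\|V_0-\bar V\|+k\|A_0-\bar A\|.
$$
Theorem 1 of Tang et al. (2023) asserts Eqn (1) with $C=C_1$.

## 3 Convergence of the VA recursion

### 3.1 Policy evaluation and control

**Theorem 1 (Geometric convergence).** *For both policy evaluation and control, and for every initialization, Eqn (1) holds with $C$ equal to*
$$
D=\|Q_0-\mu A_0-\bar Q\|.
$$
*We always have $D\le C_2\le2C_1$. If $\mu A_0=0$, for instance if $A_0=0$, then $D\le C_1$.*

*Proof.* Put $V_{-1}=V_0-\mu A_0$. Then
$$
V_t=\mu(A_t+V_{t-1})\qquad(t\ge0).
\tag{2}
$$
For $t=0$ this is the definition of $V_{-1}$. For $t\ge1$, the sum $A_t+V_{t-1}$ is the very target whose average defines $V_t$.

Eqn (2) says that $V_t-\mu A_t=V_{t-1}$, so the advantage update reads
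$$
A_{t+1}+V_t=\mathcal T(A_t+V_{t-1}).
\tag{3}
$$
By contraction, $\|(A_t-\bar A)+(V_{t-1}-\bar V)\|\le\gamma^tD$. Averaging this error under $\mu$ gives the value bound, by Eqn (2). Subtracting $V_{t-1}-\bar V$ from it gives the advantage bound $\gamma^tD+\gamma^{t-1}D$.

The bounds on $D$ follow from $D\le C_1+\|\mu A_0\|$ and $\mu A_0=\mu(A_0-\bar A)$. $\square$

### 3.2 Why the staggered sum shortens the proof

The sum $A_t+V_{t-1}$ equals the transformed Q-function $\widetilde Q_t=Q_t-\mu A_t$ of Tang et al., and the idea of reducing to the Bellman recursion is theirs. They substitute the updates into each of the three terms of $V_{t+1}+A_{t+1}-\mu A_{t+1}$ and cancel to obtain $\widetilde Q_{t+1}=\mathcal T\widetilde Q_t$. They then return to each update to express $V_t$ and $A_t$ through $\widetilde Q_t$.

Eqn (2) replaces these three derivations, and it can be seen in the updates without calculation. Eqn (3) is the advantage update rearranged, and $A_t$ already appears in it as a summand. The published argument is itself short, so the saving is modest in absolute terms.

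## 4 The sharp constant

### 4.1 Why the published constant fails

The proof in Appendix A of Tang et al. (2023) uses $\|\widetilde Q_0-\bar Q\|\le C_1$, which overlooks the term $\mu A_0$. The following example shows that the conclusion is affected too.

**A two-state example.** Let $\gamma>0$. Take states $x\in\{-1,1\}$ and two actions, both leading from $x$ to $-x$, with rewards $0$ and $-2$. The policy $\pi$ always takes the first action, and $\mu$ takes it with probability $\epsilon\in(0,1/2)$. For both evaluation and control, $\bar Q(x,\cdot)=(0,-2)$.

Start from $V_0=\bar V$ and $A_0(x,\cdot)=\bar A(x,\cdot)+(x,-x)$. Then
$$
(Q_0-\mu A_0)(x,\cdot)=(0,-2)+\big((2-2\epsilon)x,\,-2\epsilon x\big),
$$
so $C_1=1$ and $D=2-2\epsilon$.

The first entry minus the second is $2+2x\ge0$. Hence both Bellman operators send this function to $\bar Q-\gamma Dx$. Both also send $\bar Q+cx$ to $\bar Q-\gamma cx$ for any real $c$. By Eqn (3), $A_t+V_{t-1}=\bar Q+(-\gamma)^tDx$ for $t\ge1$. Eqn (2) then yields
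$$
\|V_t-\bar V\|=\gamma^tD\quad(t\ge1),\qquad
\|A_t-\bar A\|=\gamma^{t-1}(1+\gamma)D\quad(t\ge2).
$$

Thus both bounds of Theorem 1 are attained. Both published bounds are exceeded by the factor $2-2\epsilon$, which can be arbitrarily close to $2$.

### 4.2 When the published constant holds

The weight needed on the advantage error depends on how far off-policy the problem is. Define
$$
\kappa=
\begin{cases}
\max_x\sum_a|\pi(a|x)-\mu(a|x)|&\text{for policy evaluation},\\[2pt]
2\big(1-\min_{x,a}\mu(a|x)\big)&\text{for control}.
\end{cases}
$$

**Proposition 2 (Exact weight).** *Fix $\mathcal X$, $\mathcal A$, the policies, $\gamma\in(0,1)$ and $k\ge0$. Eqn (1) holds with $C=C_k$ for all rewards, transitions and initializations if and only if $k\ge\kappa$.*

The reason is that the first back-up sees the advantage error only through the difference between a target policy and $\mu$. Appendix A gives the proof.

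Taking $k=1$ recovers the published statement for every choice of policies for which it is true. For evaluation, the condition is that $\pi$ and $\mu$ are within total variation distance $1/2$ at every state. For control with at least two actions, the condition is that there are exactly two and $\mu$ is uniform.

## 5 Discussion of prior work

**VA-learning.** The recursion, its limits, the form of Eqn (1) and the reduction to value iteration all come from Tang et al. (2023). We know of no other proof of their theorem and of no earlier correction of its constant. Our contributions are the derivation through Eqn (2), the counterexamples and the sharp constants.

**Other value–advantage methods.** The dueling architecture (Wang et al., 2016) centers advantages under the uniform policy. Daley et al. (2025) formalize its tabular version and prove a joint contraction for QV-learning. Lee (2026) analyzes dueling Q-learning as a switching linear system. Saha et al. (2026) prove convergence of an importance-weighted value-sharing method. These works treat different updates, and we use none of their results.

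**Sampled updates.** Appendix B of Tang et al. (2023) also states almost sure convergence of sampled VA-learning, referring to classical arguments in place of a proof. This does not follow from Theorem 1. Sampling updates values more often than individual advantages, and Eqn (2) is lost. Our Appendix B, which the results above do not rely on, shows that the sampled iterates can diverge. Relatedly, Saha et al. (2026) observe that value sharing obstructs the usual contraction argument. Antrobius and Zhang (2026) exhibit divergence of differential TD learning without local clocks.

## 6 Conclusion

The VA recursion is value iteration on $A_t+V_{t-1}$, and both convergence bounds follow at once from this form. The published rates hold in full generality. The published constant holds for centered initializations and whenever $\kappa\le1$. For arbitrary initializations, $\kappa$ is the exact weight required on the advantage error.

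# APPENDICES

## A Proof of Proposition 2

**Sufficiency.** The value bound at $t=0$ is immediate for $C=C_\kappa$. For $t\ge1$, the proof of Theorem 1 applies with the contraction started one step later, provided that
$$
\|\mathcal T(Q_0-\mu A_0)-\bar Q\|\le\gamma C_\kappa.
\tag{4}
$$
Write $v=V_0-\bar V$ and $e=A_0-\bar A$, so that $Q_0-\mu A_0-\bar Q=v+e-\mu e$.

For evaluation, the function in Eqn (4) is $\gamma P(v+\pi e-\mu e)$, and $\|\pi e-\mu e\|\le\kappa\|e\|$. For control,
$$
|e(x,a)-\mu e(x)|=\Big|\sum_{b\ne a}\mu(b|x)\big(e(x,a)-e(x,b)\big)\Big|\le\kappa\|e\|.
$$
Hence $D\le C_\kappa$, and Eqn (4) follows by contraction.

**Necessity.** In the control case, let $\pi$ choose at each state an action least likely under $\mu$. In both cases there is then a state $y$ with $\sum_a|\pi(a|y)-\mu(a|y)|=\kappa$.

Send every transition to $y$ with zero reward, so that $\bar Q=0$. Take $V_0=0$. Set $A_0(x,a)=1$ if $\pi(a|y)\ge\mu(a|y)$, and $A_0(x,a)=-1$ otherwise. Then $C_k=k$. Since a maximum is at least an average, in both cases
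$$
V_1\ge\gamma(\pi A_0-\mu A_0)(y)=\gamma\kappa.
$$
The value bound at $t=1$ therefore forces $k\ge\kappa$. $\square$

## B Divergence of sampled VA-learning

At step $t$, independently at each state $x$, the sampled algorithm draws $a\sim\mu(\cdot|x)$, a reward $R$ and a next state $x'$. It forms the target $Y=R+\gamma(\pi Q_t-\mu A_t)(x')$ and sets
$$
\begin{aligned}
V_{t+1}(x)&=V_t(x)+\alpha_t\big(Y-V_t(x)\big),\\
A_{t+1}(x,a)&=A_t(x,a)+\alpha_t\big(Y-V_t(x)-A_t(x,a)\big).
\end{aligned}
$$
The other advantages are left unchanged. Theorem 2 of Tang et al. (2023) claims almost sure convergence whenever $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Proposition 3 (Divergence under sampling).** *Let $\alpha_t=1/(t+1)$. There is a policy evaluation problem with $\gamma<1$, two actions and uniform $\mu$, and an initialization, for which the iterates are unbounded with positive probability.*

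*Proof.* Take states $\mathbb Z/N\mathbb Z$, actions $a=\pm1$, transitions $x\mapsto x+a$ and zero rewards. Let $\pi$ always choose $+1$. The vector $z_t=(V_t,A_t)$ satisfies $z_{t+1}=(I+\alpha_tM_t)z_t$, where the matrices $M_t$ are bounded, independent and identically distributed. Call their mean $M$.

**An unstable eigenvalue.** Set $\gamma=1$ for the moment. Let $G(x)=\frac12\big(A(x,1)-A(x,-1)\big)$ and $U=V+G$, so that $Y=U(x+a)$. Then $M$ induces on pairs $(V,G)$ the map
$$
\begin{aligned}
V(x)&\mapsto\tfrac12\big(U(x+1)+U(x-1)\big)-V(x),\\
G(x)&\mapsto\tfrac14\big(U(x+1)-U(x-1)\big)-\tfrac12G(x).
\end{aligned}
$$
This is a quotient of $M$, so its eigenvalues are eigenvalues of $M$.

Let $\theta$ be the least positive angle with $e^{iN\theta}=1$. On pairs of multiples of $e^{i\theta x}$, the characteristic equation is
$$
2\lambda^2+(3-2\cos\theta-i\sin\theta)\lambda+1-\cos\theta-i\sin\theta=0.
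$$
At $\theta=0$ the root $\lambda=0$ is simple. Comparing coefficients shows that it continues as $\lambda=i\theta+\theta^2/2+\mathcal O(\theta^3)$, whose real part is positive for large $N$. Fix such an $N$. By continuity, we can then fix $\gamma<1$ for which $M$ still has an eigenvalue with positive real part.

**Divergence of the iterates.** Let $\lambda$ be an eigenvalue of $M$ with largest real part $\rho>0$. Let $w$ be a corresponding left eigenvector, and choose a real $z_0$ with $wz_0\ne0$. The Euclidean norm defined by
$$
|z|^2=\int_0^\infty\big\|\exp\!\big(s(M-(\rho+\tfrac14)I)\big)z\big\|_2^2\,ds
$$
has an inner product satisfying $\langle z,Mz\rangle\le(\rho+\frac14)|z|^2$. Therefore
$$
\mathbb E|z_{t+1}|^2\le\big(1+(2\rho+\tfrac12)\alpha_t+\mathcal O(\alpha_t^2)\big)\,\mathbb E|z_t|^2,
$$
which gives $\mathbb E|z_t|^2=\mathcal O(t^{2\rho+1/2})$.

Put $p_t=\prod_{j<t}(1+\alpha_j\lambda)$. Then $|p_t|\ge\prod_{j<t}(1+\alpha_j\rho)\ge ct^\rho$ for some $c>0$. The sequence $wz_t/p_t$ is a martingale with increments $\alpha_tw(M_t-M)z_t/p_{t+1}$. Their second moments are $\mathcal O(t^{-3/2})$, so the martingale is bounded in $L^2$.

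An $L^2$-bounded martingale converges almost surely and in $L^2$ (Williams, 1991, Chapter 12). The limit has mean $wz_0\ne0$, so it is nonzero with positive probability. On that event, $|wz_t|\to\infty$. $\square$

The update displayed in Appendix B of Tang et al. omits the factor $\gamma$ on $\mu A_t$ that appears in their Algorithm 1. The two versions coincide at $\gamma=1$, so the proof covers either one.
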